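# The Price of Adaptivity in Deterministic Riemannian Bilevel Optimization without Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdaRHD method of Shi, Xiao and Jiang finds an $\epsilon$-stationary point of a Riemannian bilevel problem in $C/\epsilon$ iterations. It is deterministic, knows no problem parameters, and never evaluates the objective. We study how small the leading constant $C$ of such a method can be as $\epsilon\to0$, in terms of the upper-level smoothness $L$ and the initial gap $\Delta$. Tuning gives a constant linear in each.

For step-size rules that follow one trajectory without a prescribed horizon, growth like $\psi(L)$ is possible if and only if $\int^\infty L\,dL/\psi(L)<\infty$. Thus even $L^2\log L$ is impossible. For general methods, the set $\{(L,\Delta):C\le s\}$ must have area $\mathcal O(s)$. We attain every monotone constant with this property, up to a constant factor and a term that tuned hypergradient descent also pays.

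The lower bounds hold on every upper-level manifold with a line factor, including the positive definite matrices. They also hold on Stiefel manifolds of polylogarithmic size, for methods that take steps of length at most one in the span of their hypergradients. On those same Stiefel manifolds, a method that uses the logarithm mapping recovers the tuned constant up to a universal factor.

## 1 Introduction

Riemannian bilevel optimization (RBO) models meta-learning and representation learning with variables on manifolds [3, 4]. The problem is

$$
\min_{x\in\mathcal M_x}F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathcal M_y}g(x,y),\tag{1}
$$

where $g$ is geodesically strongly convex in $y$ and $f$ may be nonconvex. If the smoothness constant $L_F$ of $F$ is known, hypergradient descent reaches $\|\mathcal GF(x)\|^2\le\epsilon$ in $\mathcal O(L_F\Delta/\epsilon)$ iterations, where $\Delta$ bounds the initial gap.

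Shi, Xiao and Jiang [1] obtain the same order in $\epsilon$ with no parameter knowledge. However, the constant in their Theorem 3.1 grows like $L_F^6$. They list other gradient-based step sizes, such as that of [17], as possible replacements for theirs. This paper asks how close any deterministic method without function values can come to the tuned constant. There are three difficulties.

1. For any one choice of parameters, some method is tuned correctly. A lower bound must therefore relate the costs of one method on many problem classes.
2. Lower-level derivatives reveal $y^*(x)$ itself, while upper-level derivatives do not reveal $f$. The unknown constants of the two levels need separate treatment.
3. A natural hard instance is a ramp of length $\Delta/\sqrt\epsilon$. In applications $\mathcal M_x$ is often a Stiefel manifold, whose diameter is much smaller.

### 1.1 Related works

Table 1 compares leading constants. Appendix A reviews earlier lower bounds and credits the ideas that we use.

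**Table 1.** Leading constants for the number of upper-level gradients. All methods are deterministic and use no values of $f$. Growth in $L$ is stated with the other parameters fixed. The geometries (E) and (S) are defined in Section 3.1. Lower bounds in (S) assume steps of length at most one.

| Methods | Adaptive | Upper bound | Lower bound |
|---|---|---|---|
| Tuned descent [3, 4] | no | $\mathcal O(L)$ | $\Omega(L)$ [7, 9] |
| AdaRHD [1] | yes | $\mathcal O(L^6)$ | |
| AdaRHD (Proposition 3.1) | yes | $\mathcal O(L^2\log^2L)$ | $\Omega(L^2\log^2L)$ in (E), (S) |
| Step-size rules (Theorem 3.1) | yes | $\psi(\mathcal O(L))$ if $\int^\infty L\,dL/\psi<\infty$ | $\int^\infty L\,dL/C<\infty$ in (E), (S) |
| General methods (Theorems 3.2, 3.3) | yes | area condition suffices, up to a tuned term | area condition is necessary in (E), and for span methods in (S) |
| Logarithm mapping, small diameter (Theorem 3.4) | yes | $16L_F\Delta$ | |

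### 1.2 Contributions

All results concern deterministic methods without values of $f$, and the lower bounds hold in the settings of Table 1.

1. We give an exact integral test for step-size rules. The exponent of $L$ in the guarantee of [1] can be lowered from 6 to 2, up to logarithms, and no step-size rule lowers it further.
2. We prove an area law for general methods and give an algorithm that attains it. The algorithm adapts to strong convexity, lower-level smoothness and the Hessian Lipschitz constant at a constant-factor cost. Its bound does not involve curvature.
3. We separate span methods from general methods on Stiefel manifolds of polylogarithmic size. The former obey the area law, while the latter attain the tuned constant up to a universal factor.

## 2 Preliminaries

We use the notation of [1]. The Riemannian gradient and Hessian are $\mathcal G$ and $\mathcal H$. The cross derivatives $\mathcal G^2_{xy}g$ and $\mathcal G^2_{yx}g$ are adjoint to each other. The exponential and logarithm mappings are $\mathrm{Exp}$ and $\mathrm{Exp}^{-1}$. As in [1, Definition B.1], Lipschitz conditions are imposed in each argument separately, and tangent vectors are compared by parallel transport.

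**Assumption 2.1** (cf. [1, Assumptions 3.1–3.4]).

- $\mathcal M_x$ is complete and $\mathcal M_y$ is a Hadamard manifold.
- $g$ is twice continuously differentiable and $\mu$-geodesically strongly convex in $y$. Its gradients are $L_g$-Lipschitz, and $\mathcal H_yg$, $\mathcal G^2_{xy}g$, $\mathcal G^2_{yx}g$ are $\rho$-Lipschitz.
- $f$ is $l_f$-Lipschitz and its gradients are $L$-Lipschitz.
- $F(x_0)-\inf F\le\Delta$ and $d(y_0,y^*(x_0))\le D_0$.

Our hard instances satisfy these conditions globally. As in [1], the upper bounds need them only on a region containing the points and geodesics involved. Set

$$
\kappa=\frac{L_g}{\mu},\qquad \chi=1+\kappa,\qquad \bar\rho=\frac{\rho l_f}{\mu},\qquad L_F=\chi^2(L+\bar\rho),\qquad E=\frac{\chi(L+\bar\rho)+L_g}{\mu}.
$$

The approximate hypergradient is $\widehat{\mathcal G}F(x,y,v)=\mathcal G_xf(x,y)-\mathcal G^2_{xy}g(x,y)[v]$.

**Proposition 2.1** ([1, Lemmas 3.1, F.2 and F.4]). *Under Assumption 2.1, $y^*$ is $\kappa$-Lipschitz and $\mathcal GF$ is $L_F$-Lipschitz. If*

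$$
\|\mathcal G_yg(x,y)\|\le r\qquad\text{and}\qquad\|\mathcal H_yg(x,y)[v]-\mathcal G_yf(x,y)\|\le r,\tag{2}
$$

*then $d(y,y^*(x))\le r/\mu$ and $\|\widehat{\mathcal G}F(x,y,v)-\mathcal GF(x)\|\le Er$.*

We also use Hardy's inequality [18, Theorem 327]: for $w\ge0$,

$$
\int_0^\infty\Big(\frac1u\int_0^uw\Big)^2du\le4\int_0^\infty w^2.\tag{3}
$$

## 3 Limits of adaptive Riemannian hypergradient methods

### 3.1 Definitions and assumptions

Fix $L_g\ge\mu>0$, $l_f>0$ and $\rho,D_0\ge0$. Let $\mathcal F(L,\Delta)$ be the class of problems satisfying Assumption 2.1. A point is $\epsilon$-stationary if $\|\mathcal GF(x)\|^2\le\epsilon$.

**Definition 3.1.** A *method* receives $\epsilon$, the manifolds and the initial points, and makes a deterministic sequence of oracle calls. An upper-level call at $(x,y)$ returns $\mathcal G_xf(x,y)$ and $\mathcal G_yf(x,y)$, but not $f(x,y)$. Lower-level calls return gradients of $g$ or products with its second derivatives.

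Let $G_f$ be the index of the first upper-level call whose $x$ is $\epsilon$-stationary. The *leading constant* of the method is

$$
C(L,\Delta)=\limsup_{\epsilon\to0}\ \epsilon\sup_{\mathcal F(L,\Delta)}G_f .
$$

The same method is used for all $(L,\Delta)$, and $C$ is nondecreasing in both arguments. In the lower bounds, the method may know all the fixed constants and even the whole function $g$. It need not recognize success. Because of the limit, the lower bounds allow arbitrary parameter-dependent terms of lower order in $1/\epsilon$.

**Definition 3.2.** A *step-size rule* is a method of the form

$$
x_{t+1}=\mathrm{Exp}_{x_t}\big(-\eta_t\,\widehat{\mathcal G}F(x_t,y_t,v_t)\big),\qquad\eta_t\ge0,
$$

whose upper-level calls are made at the current iterate. Here $\eta_t,y_t,v_t$ may depend in any way on $\epsilon$ and the history.

A *span method* makes each upper-level call at $x_0$ or at $\mathrm{Exp}_{x'}(u)$, where $x'$ is an earlier query point and $\|u\|\le1$. The vector $u$ must be a linear combination of earlier approximate hypergradients, transported along the steps taken.

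AdaGrad-Norm, Barzilai–Borwein steps with a positivity safeguard, and the rule of [17] all give step-size rules. Span methods also allow momentum and restarts.

The lower bounds use $\mathcal M_y=\mathbb R$ and one of two upper-level geometries.

- **(E)** $\mathcal M_x=\mathbb R\times\mathcal N$ for any complete $\mathcal N$. Examples are $\mathbb R^d$ and the positive definite matrices with the affine-invariant metric.
- **(S)** $\mathcal M_x=\mathrm{St}(2k,k)$ with the Frobenius metric, where $k=J^2$ and $J=\lceil2\log_2(1/\epsilon)\rceil$.

Our algorithms enforce (2) with $r=\epsilon^2$. Each such solve takes $\mathcal O(\log(1/\epsilon))$ lower-level calls and needs no parameters (Lemma B.1). We write $\delta=\sqrt\epsilon-\epsilon$. For small $\epsilon$, the test $\|\widehat{\mathcal G}F\|\le\delta$ then implies $\epsilon$-stationarity.

### 3.2 Step-size rules

**Theorem 3.1.**

*(i) Consider any step-size rule in geometry (E), or one with steps of length at most one in geometry (S). For every $\Delta>0$,*

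$$
\int_0^\infty\frac{L\,dL}{C(L,\Delta)}\le\frac{32}{\Delta^2}\,\inf_{L>0}C(L,\Delta).\tag{4}
$$

*(ii) Let $\psi:[1,\infty)\to(0,\infty)$ be nondecreasing with $\int_1^\infty L\,dL/\psi(L)<\infty$. Then $I=\sum_{j\ge1}4^j/\psi(2^j)$ is finite. Some step-size rule, depending only on $\psi$ and $\epsilon$ and taking steps of length at most one, satisfies*

$$
C(L,\Delta)\le\psi(2+L_F+2I\Delta)
$$

*on all manifolds allowed by Assumption 2.1.*

Hence $\mathcal O(L^2\log^{1+\alpha}L)$ is attainable for every $\alpha>0$, while $\mathcal O(L^2\log L)$ is not. Part (i) holds even if the rule knows $\Delta$. The steps needed to solve a problem with small $L$ can, unnoticed, raise the objective of a problem with large $L$ by an amount proportional to $L$. The rule must then descend that amount with step sizes of order $1/L$.

The proof of (i) uses only problems on which the approximate hypergradient is exact. On these, the iterates of AdaRHD do not depend on its horizon $T$. So (4) also constrains the constant in [1, Theorem 3.1]. We can identify the growth of that constant exactly.

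**Proposition 3.1.** *Let $B=L_F+E$. Under Assumption 2.1, AdaRHD with initial accumulator $a_0$ satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\|\mathcal GF(x_t)\|^2\le\frac4T\Big(a_0+\Delta+B\log\frac{2B}{a_0}\Big)^2.
$$

*In geometries (E) and (S), the best constant in such a guarantee is $\Theta(L^2\log^2L)$ as $L\to\infty$ with the other parameters fixed.*

AdaRHD is therefore within one logarithmic factor of the threshold for step-size rules.

### 3.3 General methods

A method that can return to earlier points need not pay for a hidden rise. It still faces the following limit, where $|\cdot|$ denotes area in the quadrant $L,\Delta>0$.

**Theorem 3.2 (area law).** *For every method in geometry (E) and every $s>0$,*

$$
\big|\{(L,\Delta):C(L,\Delta)\le s\}\big|\le\frac{4s}{\chi^2}.
$$

*For every span method in geometry (S), this area is at most $2s$.*

The classical lower bound of order $L\Delta/\epsilon$ is the special case of a rectangle $(0,L]\times(0,\Delta]$.

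For the converse, call $\Psi:(0,\infty)^2\to(0,\infty]$ *admissible* if it is nondecreasing in both arguments and $|\{\Psi\le s\}|\le s$ for all $s>0$. One example is $\frac\pi4(L^2+\Delta^2)$. Define

$$
\ell_s(P)=\min\big\{\epsilon^{-1/4},\ \sup\{L:\Psi(L,P)\le s\}\big\},
$$

with $\sup\emptyset=0$ and $\ell_s(0)=\epsilon^{-1/4}$.

Algorithm 1 works under the guess $\Psi(L,\Delta)\le s$. Once it has descended by $P$, it knows that $\Delta\ge P$, hence that $L\le\ell_s(P)$, and it lengthens its steps. Its iteration count is then a Riemann sum for the area. Two tests on the observed motion of the lower-level solution take care of all other constants.

**Algorithm 1** (input $\epsilon$ and $\Psi$).

1. Set $\hat\chi=1$, $\hat\rho=\epsilon^{1/4}$ and $s=\epsilon$.
2. Start a stage: set $x=x_0$ and $P=A=0$, and solve the lower-level problem at $x$ to get $y$.
3. While $A<2s$:
   - Compute $v$ and $w=\widehat{\mathcal G}F(x,y,v)$. If $\|w\|\le\delta$, return $x$.
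   - Set $M=\ell_s(P)+\hat\rho$, $h=\delta/(\hat\chi^2M)$, $u=-hw/\|w\|$ and $x^+=\mathrm{Exp}_x(u)$.
   - Solve the lower-level problem at $x^+$ to get $y^+$. Set $\xi=\mathrm{Exp}_y^{-1}(y^+)$.
   - If $h+\|\xi\|>\hat\chi h$, double $\hat\chi$.
   - Otherwise, if $\langle\mathcal G_xf(x,y)-w,u\rangle+\langle\mathcal G_yf(x,y),\xi\rangle>\frac12\hat\rho\hat\chi^2h^2$, double $\hat\rho$.
   - Otherwise accept: set $(x,y)=(x^+,y^+)$, add $\delta h/2$ to $P$, and add $\delta^2/(2\hat\chi^2)$ to $A$.
4. Double $s$ and go to Step 2.

**Theorem 3.3.** *For every admissible $\Psi$, Algorithm 1 is a span method and satisfies*

$$
C(L,\Delta)\le64\chi^2\big(\Psi(L,\Delta)+4\bar\rho\Delta\big)
$$

*on all manifolds allowed by Assumption 2.1.*

The tuned constant has order $\chi^2(L\Delta+\bar\rho\Delta)$. Adaptivity thus amounts to replacing the product $L\Delta$ by an admissible function. Theorem 3.2 shows that this replacement is necessary in geometry (E), with the same factor $\chi^2$.

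**Corollary 3.1.** *Consider geometry (E).*

*(i) There is no method and no constant $K$ with $C(L,\Delta)\le KL_F\Delta$ for all $L,\Delta$.*

*(ii) Let $\rho=0$, and let $R$ be the supremum of $C(L,\Delta)/(L_F\Delta)$ over $1\le L\le\Lambda$ and $\Delta>0$. The best value of $R$ lies between $\frac14(1+\log\Lambda)$ and $64(1+\log\Lambda)$. Every step-size rule has $R\ge\chi^{-2}\sqrt{(\Lambda-1)/32}$.*

### 3.4 Extension to the logarithm mapping

On a manifold of small diameter, the endpoints of a long trajectory are joined by a short geodesic. Integrating the hypergradient along it measures the true progress.

**Theorem 3.4.** *Suppose that Assumption 2.1 holds and that $\mathcal M_x$ has diameter at most $\epsilon^{-1/8}$ for all small $\epsilon$. There is a method that uses minimizing geodesics of $\mathcal M_x$, knows no problem parameters, and satisfies $C(L,\Delta)\le16L_F\Delta$.*

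This covers every fixed compact connected manifold. It also covers geometry (S): any two points satisfy $X'=e^WX$ for a skew-symmetric $W$ of spectral norm at most $\pi$, so the diameter is at most $\pi\sqrt k=\pi J$.

In geometry (S), no span method comes within a constant factor of this bound for all $(L,\Delta)$, by Theorem 3.2. In Euclidean space, the segment between two iterates of a span method stays in the span of the gradients. On the Stiefel manifold, the minimizing geodesic can leave it.

## 4 Conclusion

For deterministic RBO methods without function values, the price of adaptivity depends on the moves a method may make. In the geometries studied here, step-size rules need a constant that is more than quadratic in $L$. Restarts reduce the price to the area law. On manifolds of small diameter, the logarithm mapping reduces it to a constant factor.

Our lower bounds do not cover randomized methods or methods that evaluate $f$, and their hard instances depend on $\epsilon$. Theorem 3.1(i) does not cover schedules that depend on a prescribed horizon $T$. Theorem 3.2 does, up to a factor of 4, because such a method can be restarted with $T=1,2,4,\dots$. We have not proved a lower bound for the term $\chi^2\bar\rho\Delta$ in Theorem 3.3. It also remains open whether (4) has an analogue on one fixed compact manifold.

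# Appendix

## A Related works

**Adaptive bilevel optimization.** AdaRHD extends the Euclidean method D-TFBO [2], and both use AdaGrad-Norm. The upper bound in Proposition 3.1 adapts the exact-gradient analysis of Ward, Wu and Bottou [6] to inexact hypergradients. The later Euclidean method of [5] matches its tuned counterpart up to logarithms. It backtracks on function values, so our lower bounds do not apply to it.

**Lower bounds with known parameters.** The order $1/\epsilon$ is optimal in high dimension [9]. One-dimensional slow examples for gradient descent appear in [8]. The closest work is that of Chewi, Bubeck and Salim [7], who prove the same order in one dimension for deterministic methods without function values. We use their idea of answering every query with the same slope. Our addition is to test one transcript against all pairs $(L,\Delta)$ at once and to determine the resulting trade-offs.

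**The price of adaptivity.** The term is from Carmon and Hinder [10], who study stochastic convex problems. Grid search gives polylogarithmic overhead for nonconvex problems when parameter ranges are given [11, 12]. The impossibility results in those papers use noise. Lower bounds for particular AdaGrad variants appear in [13, 14], including quadratic parameter dependence under relaxed smoothness and noise [13]. Restricted trust-region policies are treated in [15]. The logarithm in Corollary 3.1 is analogous to the overhead of universal restart schedules [16].

**Other ingredients.** Doubling and backtracking are standard. The curve in Lemma B.3 is a screw line in the sense of [19].

## B Preliminary results for proofs

Unless stated otherwise, $\mathcal O(\cdot)$, $\Omega(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ with all class parameters fixed. They are uniform over the class and the manifolds.

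**Lemma B.1.** *Condition (2) with $r=\epsilon^2$ can be met with $\mathcal O(\log(1/\epsilon))$ lower-level calls and no parameter knowledge. This holds at $x_0$, and at any point within distance one of a point where it has already been met.*

*Proof.* A warm start has residual $z=\mathcal G_yg(x,y)$ of norm $\mathcal O(1)$. Start with $b=1$ and try $y^+=\mathrm{Exp}_y(-z/b)$. Let $z^+$ be the new residual, transported back to $y$. Then $z-z^+=\bar Hz/b$, where $\bar H$ is an average of transported Hessians. It is symmetric with spectrum in $[\mu,L_g]$.

Accept the step if $\|z-z^+\|^2\le\langle z-z^+,z\rangle$, and otherwise double $b$. The test passes once $b\ge L_g$. An accepted step satisfies

$$
\|z^+\|^2\le\|z\|^2-\langle z-z^+,z\rangle\le(1-\mu/b)\|z\|^2.
$$

This gives linear convergence. The linear system is solved by conjugate gradients, which also converge linearly without parameters. ∎

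The next lemma measures how much descent a set of slope observations can force. Fix $\theta>0$. Let $Q\subset\mathbb R$ consist of $0$ and at most $m$ other points, with nonnegative elements $0=q_0<\dots<q_k$. Put $h_i=q_i-q_{i-1}$ if this gap is at most $\sqrt\theta$, and $h_i=0$ otherwise. Define

$$
D_L(Q)=\max_{0\le j\le k}\ \sum_{i=1}^j\Big(\theta h_i-\frac L4h_i^2\Big).\tag{5}
$$

**Lemma B.2.** *If $\theta\le L^2/16$, there is a function $\varphi:\mathbb R\to\mathbb R$ with $L$-Lipschitz derivative such that $\varphi(0)=0$, $\varphi'=-\theta$ on $Q$, $|\varphi'|\le L\sqrt\theta$, and*

$$
-D_L(Q)-\theta^2/L\le\varphi\le(m+1)\theta^2/L.
$$

*Proof.* On a gap $[a,a+w]$ between consecutive points of $Q$, set

$$
\varphi'(t)=-\theta+\min\{L(t-a),\ L(a+w-t),\ \lambda\},\qquad0\le\lambda\le Lw/2.
$$

This family has three properties.

- As $\lambda$ varies, the increment of $\varphi$ over the gap takes every value in $[-\theta w,\ Lw^2/4-\theta w]$.
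- A nonpositive increment in this range needs only $\lambda\le2\theta$. Indeed, either $Lw/2\le2\theta$, or $\lambda=2\theta$ already gives the increment $\theta w-4\theta^2/L\ge0$.
- On the gap, $\varphi$ is either monotone, or it falls by $\theta^2/(2L)$, rises, and falls by $\theta^2/(2L)$. So it stays within $\theta^2/(2L)$ of the interval between its end values.

To the right of $0$, prescribe

$$
\varphi(q_i)=\min\big\{m\theta^2/L,\ \varphi(q_{i-1})-\theta h_i+Lh_i^2/4\big\}.
$$

On a gap of length at most $\sqrt\theta$, the increment is either the largest possible one or lies between zero and it. On a longer gap the increment is zero, which is feasible because $\sqrt\theta\ge4\theta/L$. No increment is below $-\theta^2/L$. Hence the prescribed values are at least $-D_L(Q)$ until the cap $m\theta^2/L$ is reached, and nonnegative afterwards.

To the left of $0$, give each gap the increment $\min\{0,Lw^2/4-\theta w\}\in[-\theta^2/L,0]$. The values at negative points of $Q$ then lie in $[0,m\theta^2/L]$.

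Outside the convex hull of $Q$, let $\varphi'$ return linearly to zero at rate $L$ and stay there. In all cases $\lambda\le\max\{2\theta,L\sqrt\theta/2\}$, which gives the bound on $|\varphi'|$. ∎

**Lemma B.3.** *In geometry (S) there is a unit-speed geodesic $\gamma$ with $\gamma(0)=x_0$ and the following property. Let $\varphi$, which may depend on $\epsilon$, satisfy $\varphi(0)=0$, $\sup|\varphi|=\mathcal O(1)$ and $\sup|\varphi'|=o(1)$, with $\varphi'$ being $L'$-Lipschitz. Then there is a function $F_\varphi$ on $\mathcal M_x$ such that*

- *$F_\varphi(x_0)=0$ and $\inf F_\varphi\ge\inf\varphi$;*
- *$\mathcal GF_\varphi$ has norm $o(1)$ and is $(L'+o(1))$-Lipschitz;*
- *$\mathcal GF_\varphi(\gamma(t))=\varphi'(t)\gamma'(t)$ for $|t|\le\epsilon^{-2}/2$.*

*Proof.* **The geodesic.** Let $r=\sqrt J$. For $1\le j\le J$, let $\omega_j$ be proportional to $2^{-j}$, with $\sum_j\omega_j^2=1$. Then $\omega_1\ge\sqrt3/2$ and $\omega_J\le2^{1-J}$.

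Place the $k$ columns of $x_0$ in $k$ mutually orthogonal planes of $\mathbb R^{2k}$, and divide them into $J$ groups of $J$. Let $\gamma(t)$ rotate each column of group $j$ within its plane by the angle $\omega_jt/r$. Then

$$
\|\gamma'\|=1,\qquad\|\gamma''\|\le1/r,\qquad\|\gamma'''\|\le1/r^2.
$$

The acceleration is $\gamma$ times a diagonal matrix, which is normal to the Stiefel manifold. So $\gamma$ is a geodesic. It is closed, with period $\Pi=2\pi r/\omega_J\ge\pi\epsilon^{-2}$.

For $0\le t\le\Pi/2$ and any $a$,

$$
\|\gamma(a+t)-\gamma(a)\|^2=4r^2\sum_j\sin^2\frac{\omega_jt}{2r}.
$$

Take the least $j$ with $\omega_jt/r\le\pi$. If $j=1$, its term contributes at least $t^2/4$. Otherwise $\omega_jt/r>\pi/2$, and its term contributes at least $2r^2$. Therefore

$$
\|\gamma(a+t)-\gamma(a)\|\ge\min\{t/2,\ r\}.\tag{6}
$$

**The tube.** Work in the ambient space $\mathbb R^{2k\times k}$, and let $X$ be at distance less than $2\sqrt r$ from $\gamma$. For large $r$, (6) shows that any two nearest points on $\gamma$ have parameters within $8\sqrt r$ of each other, modulo $\Pi$. Between them, the second derivative of $\frac12\|X-\gamma(t)\|^2$ is at least $1-10/\sqrt r>0$. So the nearest point $\gamma(\sigma(X))$ is unique. The implicit function theorem gives

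$$
\nabla\sigma(X)=\frac{\gamma'(\sigma)}{1-\langle X-\gamma(\sigma),\gamma''(\sigma)\rangle}.
$$

Thus $\|\nabla\sigma\|=1+o(1)$, and differentiating again gives $\|\nabla^2\sigma\|=\mathcal O(1/r)$. The function $\|X-\gamma(\sigma)\|^2$ has gradient $2(X-\gamma(\sigma))$ and Hessian of norm $\mathcal O(1)$.

**The function.** Fix a smooth cutoff $\beta$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Taking $\sigma\in(-\Pi/2,\Pi/2]$, define

$$
\widetilde F(X)=\varphi(\sigma)\,\beta(\epsilon^2|\sigma|)\,\beta\big(\|X-\gamma(\sigma)\|^2/r\big)
$$

in the tube, and $\widetilde F=0$ outside it. The product vanishes near the boundary of the tube and near $\sigma=\Pi/2$. Both cutoff factors have first and second derivatives of norm $o(1)$. Hence $\nabla\widetilde F$ has norm $o(1)$ and is $(L'+o(1))$-Lipschitz.

Let $F_\varphi$ be the restriction of $\widetilde F$ to $\mathcal M_x$. Along a unit-speed geodesic $c$, a parallel unit field $W$ satisfies $\dot W=-c\,\mathrm{sym}(\dot c^\top W)$, so $\|\dot W\|\le1$. Therefore $\langle\nabla\widetilde F(c),W\rangle$ is $(L'+o(1))$-Lipschitz along $c$, which is the Riemannian Lipschitz bound. The other claims follow from the formulas for $\widetilde F$ and $\nabla\sigma$. ∎

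We now define three families of hard problems, all with $y_0=0$. In geometry (E), let $p(x)$ be the coordinate on the line factor, with $p(x_0)=0$.

| Family | $g(x,y)$ | $f(x,y)$ | $\theta$ | Points marked by a call at $(x,y)$ |
|---|---|---|---|---|
| (a), in (E) | $\frac\mu2y^2-L_gp(x)y$ | $\varphi(p(x)+y)$ | $(\sqrt\epsilon+\epsilon)/\chi$ | $p(x)+y$ and $\chi p(x)$ |
| (b), in (E) | $\frac\mu2y^2$ | $\varphi(p(x))$ | $\sqrt\epsilon+\epsilon$ | $p(x)$ |
| (c), in (S) | $\frac\mu2y^2$ | $F_\varphi(x)$ | $\sqrt\epsilon+\epsilon$ | $t$, where $x=\gamma(t)$ |

Each $g$ satisfies Assumption 2.1 with $\rho=0$. In family (a), $y^*(x)=\kappa p(x)$ and $F(x)=\varphi(\chi p(x))$.

Run the method, answering each upper-level call as if $\varphi'=-\theta$ at the marked points. Let $Q_n$ consist of $0$ and the points marked by the first $n$ calls, or by all calls if there are fewer. This set does not depend on $L$ or $\Delta$.

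In family (c) we consider only span methods. Every approximate hypergradient is then $-\theta\gamma'(t)$, and $\gamma'$ is parallel along $\gamma$. So the method stays on $\gamma$, and $Q_n\subset[-n,n]$.

**Lemma B.4.** *Suppose that $C(L,\Delta)<s$, $0<L'<L$ and $0<\Delta'<\Delta$. In each family, $D_{L'}(Q_{\lfloor s/\epsilon\rfloor})>\Delta'$ for all sufficiently small $\epsilon$.*

*Proof.* Suppose that this fails along a sequence $\epsilon\to0$. Put $n=\lfloor s/\epsilon\rfloor$ and apply Lemma B.2 to $Q_n$ and $L'$. The resulting $\varphi$ satisfies $\sup|\varphi|=\mathcal O(1)$, $\sup|\varphi'|=o(1)$ and $\inf\varphi\ge-\Delta'-o(1)$. The corresponding problem therefore lies in $\mathcal F(L,\Delta)$ for small $\epsilon$, by Lemma B.3 in family (c).

This problem reproduces the prescribed answers, so the deterministic method makes the same first $n$ calls. At each of them $\|\mathcal GF(x)\|=\sqrt\epsilon+\epsilon$. Thus $G_f\ge n+1>s/\epsilon$ along the sequence, contradicting $C(L,\Delta)<s$. ∎

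## C Proofs of Section 3.2

### C.1 Proof of Theorem 3.1(i)

We may assume that $C_0=\inf_LC(L,\Delta)$ is finite. Use family (b) or (c). A step-size rule moves monotonically to the right, so the gaps in (5) are its steps, in order.

Let $h_i$ be the length of step $i$, replaced by zero if it exceeds $\sqrt\theta$ or if there is no such step. Define $\eta(v)=h_i/\theta$ for $(i-1)\theta^2<v\le i\theta^2$, and put

$$
S_1(u)=\int_0^u\eta,\qquad S_2(u)=\int_0^u\eta^2.
$$

The first $n$ calls involve at most $n$ steps. Hence

$$
D_L(Q_n)\le\max_{u\le n\theta^2}\Big(S_1(u)-\frac L4S_2(u)\Big).\tag{7}
$$

Fix $\Delta'\in(0,\Delta)$, and define

$$
U_\epsilon(L)=\inf\Big\{u:S_1(u)-\frac L4S_2(u)>\Delta'\Big\},\qquad u_0=\inf\{u:S_1(u)\ge\Delta'\}.
$$

Since $\theta^2/\epsilon\to1$, Lemma B.4 and (7) give $\limsup_\epsilon U_\epsilon(L')\le C(L,\Delta)$ whenever $L'<L$. A monotone function has countably many discontinuities, and $u_0\le U_\epsilon(L')$ for every $L'$. Therefore

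$$
\limsup_{\epsilon\to0}U_\epsilon(L)\le C(L,\Delta)\ \text{ for almost every }L,\qquad\limsup_{\epsilon\to0}u_0\le C_0.\tag{8}
$$

Now fix a small $\epsilon$, so that $u_0<\infty$. By Cauchy–Schwarz, $S_2(u_0)\ge\Delta'^2/u_0$. Let $w=\eta/S_2$ on $(u_0,\infty)$ and $w=0$ elsewhere. Then

$$
\int_0^\infty w^2=\int_{u_0}^\infty\frac{S_2'}{S_2^2}\le\frac1{S_2(u_0)}\le\frac{u_0}{\Delta'^2}.
$$

If $U_\epsilon(L)<u$, then for some $v\in(u_0,u)$,

$$
\frac L4<\frac{S_1(v)-S_1(u_0)}{S_2(v)}\le\int_0^uw,
$$

because $S_2$ is nondecreasing. Writing $1/U=\int_U^\infty u^{-2}du$ and applying (3), we obtain

$$
\int_0^\infty\frac{L\,dL}{U_\epsilon(L)}=\int_0^\infty\frac1{u^2}\int_{\{L:\,U_\epsilon(L)<u\}}L\,dL\,du\le8\int_0^\infty\Big(\frac1u\int_0^uw\Big)^2du\le\frac{32u_0}{\Delta'^2}.
$$

Fatou's lemma and (8) give $\int_0^\infty L\,dL/C(L,\Delta)\le32C_0/\Delta'^2$. Let $\Delta'\uparrow\Delta$. ∎

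### C.2 Proof of Theorem 3.1(ii)

Comparing on the intervals $[2^{j-1},2^j]$ gives $I\le\frac83\int_1^\infty L\,dL/\psi(L)$. Put $n_j=\lceil\psi(2^j)/\delta^2\rceil$, which tends to infinity with $j$. At iteration $t\ge0$, move in the direction $-\widehat{\mathcal G}F$ by the length

$$
h_t=\sup\Big\{\frac{2^j}{I\delta n_j}:\ j\ge1,\ n_j>t\Big\}.
$$

Since $4^j/\psi(2^j)\le I$, we have $h_t\le\delta\le1$. Moreover,

$$
\sum_{t\ge0}h_t^2\le\sum_{j\ge1}\frac{4^j}{I^2\delta^2n_j}\le\frac1I,\qquad\sum_{t<n_j}\delta h_t\ge\frac{2^j}I.
$$

If $x_t$ is not $\epsilon$-stationary, the derivative of $F$ in the unit step direction is at most $-\sqrt\epsilon+2E\epsilon^2\le-\delta$ for small $\epsilon$. Hence $F(x_{t+1})\le F(x_t)-\delta h_t+L_Fh_t^2/2$.

If this holds for all $t<n_j$, summing gives $2^j\le I\Delta+L_F/2$. The least $j\ge1$ that violates this inequality has $2^j\le2+L_F+2I\Delta$, and $G_f\le n_j$ for that $j$. ∎

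### C.3 Proof of Proposition 3.1

**Upper bound.** Write $w_t$ for the approximate hypergradient. AdaRHD sets $a_{t+1}^2=a_t^2+\|w_t\|^2$ and $x_{t+1}=\mathrm{Exp}_{x_t}(-w_t/a_{t+1})$. It enforces (2) with $r=T^{-1/2}$, so $\sum_t\|w_t-\mathcal GF(x_t)\|^2\le E^2$. Let

$$
Z=\sum_{t<T}\frac{\|w_t\|^2}{a_{t+1}^2}=\sum_{t<T}\Big(1-\frac{a_t^2}{a_{t+1}^2}\Big)\le2\log\frac{a_T}{a_0}.
$$

Sum the smoothness inequality for $F$ and apply Cauchy–Schwarz to the error terms. With $\sqrt Z\le(1+Z)/2$, this gives

$$
a_T-a_0\le\sum_{t<T}\frac{\|w_t\|^2}{a_{t+1}}\le\Delta+E\sqrt Z+\frac{L_F}2Z\le\Delta+\frac E2+B\log\frac{a_T}{a_0}.
$$

Since $B\log(a_T/(2B))\le a_T/2-B$ and $E\le B$, it follows that

$$
a_T+E\le2\Big(a_0+\Delta+B\log\frac{2B}{a_0}\Big).
$$

Finally, $\sum_t\|\mathcal GF(x_t)\|^2\le(a_T+E)^2$. As $B=\mathcal O(L)$ for $L\to\infty$, the constant is $\mathcal O(L^2\log^2L)$.

**Lower bound.** In families (b) and (c), the iterates do not depend on $T$, and the steps are $h_i=\theta/\sqrt{a_0^2+i\theta^2}$. So $S_1(u)\le2\sqrt u$, and $S_2(u)\to\log(1+u/a_0^2)$ uniformly on bounded intervals.

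Suppose the guarantee holds on $\mathcal F(L,\Delta)$ with a constant less than $s$. Lemma B.4 and (7), with $L'=L/2$ and $\Delta'=\Delta/2$, give some $u\le s$ with

$$
2\sqrt u\ge\frac\Delta2+\frac L8\log\Big(1+\frac u{a_0^2}\Big).
$$

This first gives $u\ge\Delta^2/16$. Substituting that bound into the logarithm gives $\sqrt u=\Omega(L)$ as $L\to\infty$. Substituting once more gives $\sqrt u=\Omega(L\log L)$. ∎

## D Proofs of Section 3.3

### D.1 Proof of Theorem 3.2

Use family (a) in geometry (E) and family (c) in geometry (S). Put $n=\lfloor s/\epsilon\rfloor$. For every $h>0$,

$$
\int_0^\infty\Big(\theta h-\frac L4h^2\Big)_+dL=2\theta^2,
$$

whatever the value of $h$. The set $Q_n$ has at most $2n$ gaps in family (a) and at most $n$ in family (c). By (5), the region

$$
R_\epsilon=\{(L,\Delta):0<\Delta<D_L(Q_n)\}
$$

has area at most $4n\theta^2\to4s/\chi^2$ in the first case, and at most $2n\theta^2\to2s$ in the second.

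By Lemma B.4, each interior point of $\{C<s\}$ lies in $R_\epsilon$ for all small $\epsilon$. Fatou's lemma bounds the area of this interior by the limits above. Since $C$ is monotone, the set $\{C<s\}$ scaled by any factor less than one lies in its own interior. So the set and its interior have the same area. Applying this to every $s'>s$ gives the bound for $\{C\le s\}$. ∎

### D.2 Proof of Theorem 3.3

Assume that $\Psi(L,\Delta)<\infty$ and that $\epsilon$ is small. Every step has length $h\le\epsilon^{1/4}$, so the algorithm is a span method.

**Step 1: the estimates stay bounded.** As long as $\hat\chi\le3\chi$ and $\hat\rho\le4\bar\rho+1$, we have $h=\Omega(\epsilon^{3/4})$. Proposition 2.1 gives $\|\xi\|\le\kappa h+2\epsilon^2/\mu$. Hence $\hat\chi$ is doubled only when $\hat\chi<\chi+o(1)$.

Expand $\mathcal G_yg$ along the geodesic $t\mapsto(\mathrm{Exp}_x(tu),\mathrm{Exp}_y(t\xi))$. Both endpoints have residual at most $\epsilon^2$. With derivatives evaluated at $(x,y)$, we obtain

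$$
\|\mathcal G^2_{yx}g[u]+\mathcal H_yg[\xi]\|\le\frac\rho2(h+\|\xi\|)^2+2\epsilon^2.
$$

Also $\|v\|\le(l_f+\epsilon^2)/\mu$. When the first test passes, the left side of the second test equals

$$
\langle v,\mathcal G^2_{yx}g[u]+\mathcal H_yg[\xi]\rangle+\langle\mathcal G_yf-\mathcal H_yg[v],\xi\rangle\le\frac{\bar\rho}2\hat\chi^2h^2+\mathcal O(\epsilon^2).
$$

Since $\hat\rho h^2=\Omega(\epsilon^{7/4})$, the second test passes whenever $\hat\rho\ge2\bar\rho$. By induction, throughout the run,

$$
\hat\chi\le2\chi+o(1),\qquad\hat\rho\le4\bar\rho+\epsilon^{1/4}.\tag{9}
$$

In particular, only $\mathcal O(\log(1/\epsilon))$ trials are rejected.

**Step 2: a correct guess gives true descent.** Consider a stage with $s\ge\Psi(L,\Delta)$. We show by induction that $P\le\Delta$ whenever a step is tried, and that each accepted step lowers $f$ by at least $\delta h/2$.

If the earlier accepted steps have this property, then $P\le F(x_0)-F(x)+2l_f\epsilon^2/\mu$. A step is tried only if $\|w\|>\delta$. In that case $F(x)-\inf F\ge\|\mathcal GF(x)\|^2/(2L_F)=\Omega(\epsilon)$, so $P\le\Delta$.

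Monotonicity of $\Psi$ and $L\le\epsilon^{-1/4}$ now give $L\le\ell_s(P)$. For an accepted step, smoothness of $f$ and the two tests yield

$$
\begin{aligned}
f(x^+,y^+)-f(x,y)&\le\langle\mathcal G_xf,u\rangle+\langle\mathcal G_yf,\xi\rangle+\frac L2(h+\|\xi\|)^2\\
&\le-\delta h+\frac M2\hat\chi^2h^2=-\frac{\delta h}2.
\end{aligned}
$$

**Step 3: the budget suffices.** Let $P_0=0,P_1,\dots$ be the successive values of $P$ in such a stage, and let $M_t$ be the value of $M$ at the accepted step from $P_t$. By construction, $A=\sum_tM_t(P_{t+1}-P_t)$, and each increment of $P$ is at most $\epsilon^{3/4}$.

The function $\ell_s$ is nonincreasing and bounded by $\epsilon^{-1/4}$. Admissibility gives $\int_0^\infty\ell_s\le s$. Its left Riemann sum is therefore at most $s+\epsilon^{-1/4}\epsilon^{3/4}$. Together with (9) and Step 2, this gives

$$
A\le s+4\bar\rho\Delta+o(1).
$$

Put $s^*=\Psi(L,\Delta)+4\bar\rho\Delta$. If $s\ge s^*$, then $A<2s$ throughout the stage, because $\Psi(L,\Delta)>0$. Each accepted step increases $A$ by $\Omega(\epsilon)$, so this stage ends by returning an $\epsilon$-stationary point.

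**Step 4: counting.** There are $\mathcal O(\log(1/\epsilon))$ stages, and their values of $s$ sum to less than $4s^*$. By (9), a stage accepts at most $4s(2\chi+o(1))^2/\delta^2+1$ steps. Thus $\epsilon G_f\le64\chi^2s^*+o(1)$. ∎

### D.3 Proof of Corollary 3.1

The set $\{(L+\bar\rho)\Delta\le1\}$ has infinite area, so Theorem 3.2 gives (i).

For (ii), monotonicity shows that $\{C\le s\}$ contains the set

$$
\{L\le\Lambda,\ \ R\chi^2\max\{L,1\}\Delta\le s\}.
$$

Its area is $s(1+\log\Lambda)/(R\chi^2)$, so $R\ge(1+\log\Lambda)/4$.

Conversely, let $\Psi=(1+\log\Lambda)\max\{L,1\}\Delta$ for $L\le\Lambda$, and $\Psi=\infty$ otherwise. The same area computation shows that $\Psi$ is admissible, and Theorem 3.3 gives $R\le64(1+\log\Lambda)$.

For a step-size rule, restrict the integral in (4) to $[1,\Lambda]$. This gives $(\Lambda-1)/(R\chi^2\Delta)\le32R\chi^2/\Delta$, which is the last claim. ∎

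## E Proof of Theorem 3.4

Set $m=\lceil\epsilon^{-3/4}\rceil$. Start with the anchor $x=x_0$ and $M=\epsilon^{1/4}$, and repeat the following block.

1. From the anchor, take $m$ steps of length $\delta/M$ in the direction $-\widehat{\mathcal G}F$. Stop the method if $\|\widehat{\mathcal G}F\|\le\delta$ at any step. Otherwise call the endpoint $x'$.
2. Let $c:[0,1]\to\mathcal M_x$ be a minimizing geodesic from $x$ to $x'$, and compute
$$
V=\frac1m\sum_{i=0}^{m-1}\big\langle\widehat{\mathcal G}F(c(i/m)),\,c'(i/m)\big\rangle.
$$
3. If $V\le-m\delta^2/(4M)$, make $x'$ the anchor. Otherwise keep the anchor and double $M$.

Since $\|c'\|\le\epsilon^{-1/8}$, the derivative of $F\circ c$ is $L_F\epsilon^{-1/4}$-Lipschitz. Therefore

$$
|V-(F(x')-F(x))|\le\frac{L_F\epsilon^{-1/4}}{2m}+E\epsilon^{2-1/8}=\mathcal O(\epsilon^{1/2}).
$$

While $M\le2L_F$, we have $m\delta^2/M=\Omega(\epsilon^{1/4})$, so this error is negligible in the test.

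If $M\ge L_F$, each step lowers $F$ by at least $(1-o(1))\delta^2/(2M)$. So every completed block with $L_F\le M\le2L_F$ is accepted. It follows that $M\le2L_F$ throughout, and that $\mathcal O(\log(1/\epsilon))$ blocks are rejected.

Each accepted block lowers $F$ by at least $(1-o(1))m\delta^2/(8L_F)$. Each block makes at most $2m$ upper-level calls. Hence

$$
G_f\le(16+o(1))\frac{L_F\Delta}{\epsilon}+\mathcal O\big(\epsilon^{-3/4}\log(1/\epsilon)\big),
$$

which gives $C(L,\Delta)\le16L_F\Delta$. ∎
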